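# Sparse Ridgelet Priors: Graph Minors Determine How Much Dependence a Bayesian Neural Network Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridgelet prior makes a shallow Bayesian neural network imitate a Gaussian process by giving its output weights a dense covariance matrix. We ask which sparsity patterns for this matrix still allow every Gaussian process to be approximated, and answer the question completely for the standard activation functions. For the hyperbolic tangent, logistic and Gaussian activations, a class of patterns is universal if and only if its treewidth is unbounded. For ReLU, it is universal if and only if its Hadwiger number is unbounded. Thus three correlations per weight suffice and two do not, while planar patterns suffice for the hyperbolic tangent but not for ReLU. For ReLU networks with Hadwiger number $m$, we also find the best possible Wasserstein error for a Matérn process of smoothness $\nu$ in $d$ dimensions. It is zero when $\nu\le 3/2$ and $m\ge\lfloor d/2\rfloor+3$. Its exact order is $m^{-\nu/(2\nu-3)}$ for $3/2<\nu<2$, $m^{-2}(\log m)^{-3/2}$ for $\nu=2$, and $m^{-2}$ for $\nu>2$.

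**Keywords:** Bayesian neural networks, Gaussian processes, graph minors, prior selection, sparse covariance

## 1. Introduction

Prior knowledge about a function is easier to express through the covariance of a Gaussian process (GP) than through the parameters of a Bayesian neural network (BNN). The *ridgelet prior* of Matsubara, Oates and Briol (2021) translates the first description into the second. It approximates any sufficiently regular GP without changing the activation function. The price is a dense covariance matrix for the output weights, which makes the cost of evaluating the prior density cubic in the width. Alberts and Bilionis (2025) identify this as a potential bottleneck of the method.

At the other extreme, independent weights are known to be restrictive at every width (Foong et al., 2020). Between the two lie banded, block-diagonal, tree-structured and lattice-structured covariances. This suggests a question that does not appear to have been studied:

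> Which patterns of correlation among the output weights are enough to approximate every GP?

One might expect the answer to depend on the number of non-zero entries per row. It depends instead on the *minors* of the graph formed by those entries. The contributions are as follows.

- **Three Correlations Suffice:** Any positive definite weight covariance can be replaced by one with at most three off-diagonal entries per row, in a wider network, without changing the law of the output.
- **Complete Classification:** Universality is equivalent to unbounded treewidth for the usual smooth activations, and to unbounded Hadwiger number for ReLU (Theorem 1). This covers all four activations tabulated by Matsubara et al. (2021).
- **Sharp Rates:** For ReLU networks and Matérn or squared exponential targets, the Hadwiger number determines the optimal error. The exponents do not depend on the dimension, and smoother targets are *harder* (Theorem 2).

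Section 2 reviews related work and Section 3 defines the priors. The results are stated in Section 4, and their computational meaning is discussed in Section 5. Section 6 lists open questions. All proofs are in Appendix A.

## 2. Background

### 2.1 Matching a BNN to a Covariance Function

Let $\mathcal X=[0,1]^d$ and let $\phi:\mathbb R\to\mathbb R$ be continuous. A *unit* is a function $\phi_\theta(x)=\phi(w\cdot x+b)$, where $\theta=(w,b)$. We consider networks
$$F=\sum_{i=1}^N a_i\phi_{\theta_i},\qquad a\mid\boldsymbol\theta\sim\mathcal N(0,\Sigma(\boldsymbol\theta)),\qquad \boldsymbol\theta=(\theta_1,\dots,\theta_N).\tag{1}$$
The centred ridgelet prior has this form. Its $\theta_i$ are independent Gaussians, and $\Sigma=\Psi K\Psi^\top$, where $K$ is a Gram matrix of the target and $\Psi$ is a discretised ridgelet transform. The classical prior of Neal (1995) has diagonal $\Sigma$.

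With independent weights, one can reach families of covariance functions by designing the architecture or the activation (Pearce et al., 2019; Simon et al., 2022). For a fixed activation, the closest result to ours is that of Foong et al. (2020). They exhibit variance functions that shallow ReLU networks with factorised Gaussian weights cannot approximate. A related one-dimensional obstruction for monotone activations appears in arXiv:2612.39401, Theorem 3.3.

Wide limits of particular dependent priors are studied by Garriga-Alonso and van der Wilk (2021) and Lee et al. (2023). Independent ReLU features are known to produce the Sobolev smoothness of the Matérn-$3/2$ model, although with a different kernel (Bach, 2023). None of these works classifies patterns of dependence or gives rates in terms of them.

### 2.2 Graph Minors

Graphs are finite and simple. A graph $G'$ is a *minor* of $G$ if there are disjoint connected vertex sets $\mathcal B_u$ in $G$, one for each vertex $u$ of $G'$, such that an edge joins $\mathcal B_u$ to $\mathcal B_{u'}$ whenever $uu'$ is an edge of $G'$.

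The *Hadwiger number* $\mathrm{had}(G)$ is the largest $m$ for which the complete graph $K_m$ is a minor of $G$. The *treewidth* $\mathrm{tw}(G)$ is the least $m$ for which $G$ is a subgraph of a chordal graph whose cliques have at most $m+1$ vertices. For a class of graphs, both parameters denote the supremum over the class.

We use three published results.

- **(G1)** For each planar graph $G'$, every graph of sufficiently large treewidth has $G'$ as a minor (Robertson and Seymour, 1986).
- **(G2)** If $\mathrm{had}(G)\le m$, there are weights $\lambda_S\ge0$ on the independent sets $S$ of $G$ such that $\sum_{S\ni v}\lambda_S=1$ for every vertex $v$ and $\sum_S\lambda_S\le2m$ (Reed and Seymour, 1998).
- **(G3)** A positive semi-definite matrix whose off-diagonal entries are supported on a chordal graph is a sum of positive semi-definite matrices supported on its cliques (Agler et al., 1988).

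## 3. Methods

### 3.1 Priors with a Prescribed Pattern

The *covariance graph* of $\Sigma$ has vertex set $\{i:\Sigma_{ii}>0\}$, with distinct $i,j$ adjacent when $\Sigma_{ij}\ne0$. Let $H=L^2(\mathcal X)$, with norm $\|\cdot\|$, and let $W_2$ be the quadratic Wasserstein distance between laws on $H$.

**Definition 1 ($\mathcal G$-Prior).** Let $\mathcal G$ be a non-empty class of graphs. A network (1) with $\mathbb E\|F\|^2<\infty$ is a *$\mathcal G$-prior* if, almost surely, the covariance graph of $\Sigma(\boldsymbol\theta)$ is isomorphic to a subgraph of a member of $\mathcal G$. For $f\sim\mathcal{GP}(0,k)$, set
$$\mathrm{err}(\mathcal G,k):=\inf\{W_2(F,f):F\text{ is a }\mathcal G\text{-prior}\}.$$
The class $\mathcal G$ is *universal* if $\mathrm{err}(\mathcal G,k)=0$ for every continuous covariance function $k$.

**Remark 1.** The width, the size of the weights and the law of $\boldsymbol\theta$ are unrestricted, and the graph may depend on $\boldsymbol\theta$. Conditional centring is needed to make the question meaningful. Without it, the hidden layer could encode a whole sample path and pass it to the output through the conditional mean.

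**Remark 2.** Our constructions use deterministic hidden parameters $\theta_i^*$, but the independent Gaussian hidden layer of the ridgelet prior serves equally well. For each $i$, draw a batch of $M$ hidden parameters. Give the weight $a_i$ to the first one within distance $\delta$ of $\theta_i^*$, if there is one, and weight zero to the rest. The new covariance graph is a subgraph of the old one. Since $\theta\mapsto\phi_\theta\in H$ is continuous, the mean-square change in the output vanishes as $M\to\infty$ and then $\delta\to0$.

### 3.2 Sparsifying the Ridgelet Prior

Suppose that $N\geq 2$ and that $\Sigma$ is positive definite, which an arbitrarily small diagonal perturbation ensures. The construction has three steps.

First, replace unit $i$ by $N-1$ copies, labelled $(i,j)$ for $j\ne i$. Join these copies in a path, and join $(i,j)$ to $(j,i)$. The resulting graph has maximum degree at most three.

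Second, form a symmetric matrix $S$ by placing $\Sigma_{ij}$ on the edge between $(i,j)$ and $(j,i)$, and $\Sigma_{ii}$ on one copy of $i$. Summing over copies recovers $\Sigma$, but $S$ need not be positive semi-definite.

Third, add $tL$, where $L$ is the Laplacian of the paths. This term vanishes on summing over copies, and $S+tL$ is positive definite for large $t$ (Lemma 1).

The new network has width $N(N-1)$, and its output has exactly the same law as before. The same device contracts any connected set of vertices, which is why minors govern the problem.

## 4. Theoretical Assessment

**Notation:** For $0<\nu<\infty$, let $k_\nu$ be the stationary unit-variance Matérn covariance function, with spectral density proportional to $(1+|z|^2)^{-\nu-d/2}$. Let $k_\infty(x,y)=\exp(-|x-y|^2/2)$. The restriction of $k_\nu$ to a subspace is $k_\nu$ in the lower dimension. Positive constants $c,C$ depend only on $\nu$ and $d$, and may change between occurrences.

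### 4.1 Regularity of the Activation Function

**Assumption 1 (Smooth activation).** The continuous function $\phi$ satisfies the following.

1. On some open interval it is real analytic and not a polynomial.
2. For each $m$ there is $Z_m<\infty$ such that every function $t\mapsto\sum_{i=1}^m a_i\phi(w_it+b_i)$ has at most $Z_m$ sign changes.

Part 2 holds whenever $\phi$ is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), so the sets in a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Hence the hyperbolic tangent, logistic, Gaussian and softplus activations all satisfy Assumption 1. ReLU fails part 1.

### 4.2 Universal Patterns

**Theorem 1.** *Let $d\ge1$ and let $\mathcal G$ be a non-empty class of graphs.*

1. *Under Assumption 1, $\mathcal G$ is universal if and only if $\mathrm{tw}(\mathcal G)=\infty$.*
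2. *For $\phi(t)=\max(0,t)$, $\mathcal G$ is universal if and only if $\mathrm{had}(\mathcal G)=\infty$.*

*Proof.* See Appendix A.2. ∎

| Pattern of the weight covariance | Universal under Assumption 1 | Universal for ReLU |
|---|---|---|
| Bounded bandwidth or bounded block size | No | No |
| Forests, or maximum degree two | No | No |
| Two-dimensional grids, or all planar graphs | **Yes** | **No** |
| Three-dimensional grids, or maximum degree three | Yes | Yes |

*Table 1: Some consequences of Theorem 1.*

**Remark 3.** ReLU and the hyperbolic tangent are both universal for deterministic functions, but the third row separates them as priors. Three nearby smooth units are almost linearly dependent, and the proof uses this to pass two weights through one vertex of a planar graph. Repeating the step with higher derivatives passes arbitrarily many. The kink of ReLU stops the repetition.

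### 4.3 Sharp Rates for Matérn Covariance Functions

When a class is not universal, it is natural to ask how much is lost on the targets used in practice. For $m\geq 2$, define
$$R_\nu(m):=\begin{cases}m^{-\nu/(2\nu-3)},&3/2<\nu<2,\\ m^{-2}(\log m)^{-3/2},&\nu=2,\\ m^{-2},&2<\nu\le\infty.\end{cases}$$

**Theorem 2.** *Let $\phi(t)=\max(0,t)$. Let $\mathcal G$ be closed under disjoint unions, with $2\le m:=\mathrm{had}(\mathcal G)<\infty$.*

1. *If $0<\nu\le3/2$ and $m\ge\lfloor d/2\rfloor+3$, then $\mathrm{err}(\mathcal G,k_\nu)=0$.*
2. *If $3/2<\nu\le\infty$, then*
$$c\,R_\nu(m)\le\mathrm{err}(\mathcal G,k_\nu)\le C\,R_\nu(m).$$

*The lower bound holds for every class with $\mathrm{had}(\mathcal G)\le m$.*

*Proof.* See Appendix A.3 for the lower bound and Appendix A.4 for the upper bounds. ∎

**Remark 4.** Independent blocks of $m$ units attain the optimal order among all patterns of Hadwiger number $m$. Blocks of a fixed size approximate $k_\nu$ arbitrarily well if and only if $\nu\le3/2$, provided the size is large enough. For $d\le3$, blocks of four units suffice.

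**Remark 5.** Matsubara et al. (2021) measure the maximum over $x$ of the root-mean-square error of a coupling, conditional on $\boldsymbol\theta$. This dominates the conditional $W_2$ distance. Our lower bound therefore applies to their criterion for almost every hidden layer.

## 5. Implementation and Computation

The construction for $\nu=3/2$ is explicit. Put $l=\lfloor d/2\rfloor$ and regard $\mathbb R^d$ as a subspace of $\mathbb R^{2l+1}$. Draw independent standard exponential knots $T_0,\dots,T_{l+2}$ and form
$$g(t)=\det\big[\,1,\ T_i,\ \dots,\ T_i^{l+1},\ (t-T_i)_+\,\big]_{i=0}^{l+2}.\tag{2}$$
Draw a uniform unit vector $\mathbf u\in\mathbb R^{2l+1}$, a uniform shift $s\in I=[-\sqrt d-\max_iT_i,\sqrt d]$, and $\xi\sim\mathcal N(0,1)$. The block $\xi|I|^{1/2}g(\mathbf u\cdot x-s)$ has $l+3$ ReLU units. By Appendix A.4, its covariance is exactly a constant multiple of $k_{3/2}$. Normalised sums of independent blocks therefore have the right covariance at every width, and the Gaussian law in the limit.

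The general constructions behind Theorem 1 are existence results. They increase the width and rely on cancellation between weights of large variance. We claim no computational advantage for them, and this paper reports no experiments.

## 6. Conclusion

The dense covariance of the ridgelet prior is not needed for universality. What is needed is large treewidth for smooth activations, and large clique minors for ReLU. Several questions remain open:

- How does the classification change if the total variance of the weights is bounded?
- What is the analogue of Theorem 2 for the hyperbolic tangent, in terms of treewidth?
- Is the block size $\lfloor d/2\rfloor+3$ minimal?

## Appendix A. Supplementary Material

### A.1 Technical Lemmas

Attach a finite-dimensional subspace $E_v\subset H$ to each vertex of a graph $G$. A *system on $G$* is a centred jointly Gaussian family $X_v\in E_v$ such that $X_u$ and $X_v$ are uncorrelated whenever $u,v$ are distinct and non-adjacent. Its *output* is $\sum_vX_v$. If every $E_v$ is zero or spanned by one unit, the output is a $\{G\}$-prior.

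The first lemma contracts edges by a large penalty. This idea is familiar from the minor-monotone spectral parameters of Colin de Verdière (1990); see also Laurent and Varvitsiotis (2014).

**Lemma 1 (Minors).** *Let $G'$ be a minor of $G$, and take a system on $G'$ with spaces $E_u$. Attach $E_u$ to every vertex of $\mathcal B_u$, and $\{0\}$ to the other vertices of $G$. Then the output is a $W_2$-limit of outputs of systems on $G$ with these spaces. If the joint covariance of the given system is positive definite, no limit is needed.*

*Proof.* By adding small independent noise, we may assume that the covariance $\Gamma$ on $\bigoplus_uE_u$ is positive definite. Define $\Pi:\bigoplus_vE_v\to\bigoplus_uE_u$ by $(\Pi z)_u=\sum_{v\in\mathcal B_u}z_v$.

Form a symmetric operator $S$ by placing $\Gamma_{uu}$ at one vertex of $\mathcal B_u$ and, for each edge $uu'$, placing $\Gamma_{uu'}$ and its transpose on one edge between $\mathcal B_u$ and $\mathcal B_{u'}$. Then $\Pi S\Pi^*=\Gamma$.

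Let $L$ be the operator with quadratic form $\sum\|z_v-z_{v'}\|^2$, summed over edges inside the sets $\mathcal B_u$. Connectedness gives $\ker L=\operatorname{ran}\Pi^*$, and $S$ is positive definite on this space. Hence $S+tL$ is positive definite for large $t$ (Finsler's lemma). Indeed, otherwise unit vectors with $\langle z_t,(S+tL)z_t\rangle\le0$ would accumulate at some $z\in\ker L$ with $\langle z,Sz\rangle\le0$.

The covariance $S+tL$ defines a system on $G$, and $\Pi(S+tL)\Pi^*=\Gamma$. ∎

For a family $\mathcal E$ of finite-dimensional subspaces, let $\mathcal P(\mathcal E)$ be the $W_2$-closure of the outputs of systems on planar graphs with spaces in $\mathcal E$. Say that a finite-dimensional space $E$ *splits over* $\mathcal E$ if, for every $\delta>0$, there are $E^1,E^2,E^3\in\mathcal E$ such that
$$\operatorname{dist}(g,E^i+E^j)\le\delta\|g\|\qquad\text{for all }g\in E\text{ and }i\ne j.\tag{3}$$

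**Lemma 2 (Two out of three).** *If every member of $\mathcal E'$ splits over $\mathcal E$, then $\mathcal P(\mathcal E')\subseteq\mathcal P(\mathcal E)$.*

*Proof.* Consider a planar system with spaces in $\mathcal E\cup\mathcal E'$, and a vertex $v$ whose space $E$ is not in $\mathcal E$. We remove this vertex with arbitrarily small error, preserving planarity and introducing only spaces from $\mathcal E$. Induction on the number of such vertices then proves the lemma.

Let $u_1,\dots,u_n$ be the neighbours of $v$, in cyclic order in a planar drawing. We may assume $n\ge1$ by adding a neighbour that carries the zero variable.

**Step 1:** Replace $v$ by a path $s_1,\dots,s_n$ and vertices $r_1,\dots,r_n$, with $r_j$ adjacent to $s_j$ and $u_j$. Give all these vertices the space $E$. Contracting them recovers the original graph, so by Lemma 1 it suffices to approximate a fixed system $(X_y)$ on this new graph.

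**Step 2:** Return to the original drawing and put a vertex $c_0$ in place of $v$. Draw a path $c_1,\dots,c_{n+1}$ along a small circle around it, so that the old edge $vu_j$ crosses the circle between $c_j$ and $c_{j+1}$. Replace that edge by $u_jc_j$ and $u_jc_{j+1}$, and join $c_0$ to $c_1,\dots,c_{n+1}$. The resulting graph $G^*$ is planar.

Given $\delta$, take the spaces in (3). Attach $E^3$ to $c_0$, and attach $E^1,E^2$ alternately along the path. Define
$$\pi(s_j)=\{c_0,c_j\},\qquad\pi(r_j)=\{c_j,c_{j+1}\},$$
and $\pi(y)=\{y\}$ for all other vertices. For $y=s_j$ or $r_j$, project $X_y$ orthogonally onto the sum of the two spaces attached to $\pi(y)$. Split the projection linearly into one part in each space. Let the variable at $c_i$ be the sum of the parts it receives, and leave the other variables unchanged.

Whenever $y,y'$ are equal or adjacent, $\pi(y)\cup\pi(y')$ is a clique of $G^*$. The cases involving new edges are the triangles $\{c_0,c_j,c_{j+1}\}$ and $\{c_j,c_{j+1},u_j\}$. The new variables therefore form a system on $G^*$.

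The root-mean-square change in the output is at most $\delta\sum_y(\mathbb E\|X_y\|^2)^{1/2}$. Since $(X_y)$ was fixed before $\delta$ was chosen, this tends to zero with $\delta$. ∎

The last lemma combines contraction with the fractional colouring method for dependent sums (Janson, 2004).

**Lemma 3 (Variance of grouped weights).** *Let $a$ be a centred random vector whose covariance graph $G$ has $\mathrm{had}(G)\le m$. Let $Y_j$ be a linear combination of $(a_i)_{i\in I_j}$, where the sets $I_j$ are disjoint. Then*
$$\mathbb E\Big(\sum_jY_j\Big)^2\le2m\sum_j\mathbb EY_j^2.$$

*Proof.* Discard weights of variance zero. Split each $Y_j$ into partial sums $Y_Q$ over the connected components $Q$ of the subgraph induced by $I_j$. Different components of the same $I_j$ are uncorrelated, so $\sum_Q\mathbb EY_Q^2=\sum_j\mathbb EY_j^2$.

Contract every component and delete the remaining vertices. In this minor of $G$, non-adjacent vertices carry uncorrelated sums. Applying (G2) to the minor and then the Cauchy–Schwarz inequality,
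$$\mathbb E\Big(\sum_QY_Q\Big)^2=\mathbb E\Big(\sum_S\lambda_S\sum_{Q\in S}Y_Q\Big)^2\le2m\sum_S\lambda_S\sum_{Q\in S}\mathbb EY_Q^2=2m\sum_Q\mathbb EY_Q^2.\qquad∎$$

### A.2 Proof of Theorem 1

**Part 1, sufficiency:** By (G1) and Lemma 1, it is enough to show that planar graphs are universal.

On the interval in Assumption 1, each derivative of $\phi$ has at most countably many zeros. Choose $b_0$ there with $\phi^{(j)}(b_0)\ne0$ for all $j\ge0$. Let $M\ge2$ be a power of two. For small $\epsilon>0$,
$$\gamma(t)(x):=\phi\Big(b_0+\epsilon\sum_{i=1}^dt^{M^{i-1}}x_i\Big),\qquad|t|<1,$$
is an infinitely differentiable curve of units in $H$. Put
$$E_q(t)=\operatorname{span}\{\gamma^{(j)}(t):0\le j<q\},\qquad\mathcal E_q=\{E_q(t):|t|<1\}.$$

We claim that $E_{2q}(t)$ splits over $\mathcal E_q$. Let $s\ne s'$ and $j<2q$. Take a divided difference of $\gamma$ of order $j$ whose nodes are $s$ and $s'$, each repeated at most $q$ times. It belongs to $E_q(s)+E_q(s')$. By the Hermite–Genocchi formula, it converges to $\gamma^{(j)}(t)/j!$ as $s,s'\to t$. Since $E_{2q}(t)$ is finite-dimensional, any three distinct points sufficiently close to $t$ give (3).

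Lemma 2 now gives $\mathcal P(\mathcal E_{M^d})\subseteq\mathcal P(\mathcal E_1)$. The projection of $f$ onto $E_{M^d}(0)$ is a system on one vertex. It is therefore a limit of planar priors.

It remains to make this projection close to $f$. For a multi-index $\beta$, put $n(\beta)=\sum_i\beta_iM^{i-1}$. Taylor expansion gives
$$\frac{\gamma^{(n)}(0)}{n!}=\sum_{\beta:\,n(\beta)=n}\epsilon^{|\beta|}\phi^{(|\beta|)}(b_0)\frac{x^\beta}{\beta!}.$$
Let $\alpha\in\{0,\dots,M-1\}^d$, so that $n(\alpha)<M^d$. Among multi-indices with $n(\beta)=n(\alpha)$, the unique minimiser of $|\beta|$ is $\alpha$, because a carry in base $M$ strictly reduces the digit sum. Dividing by $\epsilon^{|\alpha|}$ shows that $\operatorname{dist}(x^\alpha,E_{M^d}(0))\to0$ as $\epsilon\to0$.

Let $H_M$ be the span of these monomials. Since all the distances below are bounded by $\|f\|$,
$$\limsup_{\epsilon\to0}\mathbb E\operatorname{dist}(f,E_{M^d}(0))^2\le\mathbb E\operatorname{dist}(f,H_M)^2.$$
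The right side tends to zero as $M\to\infty$, by density of polynomials.

**Part 1, necessity:** Suppose $\mathrm{tw}(\mathcal G)<m$. Put $M=Z_m+2$ and $s(x)=\sqrt2\sin(\pi Mx_1)$, so that $\|s\|=1$. Let $g$ be a linear combination of $m$ units, and fix $x_2,\dots,x_d$.

We must have $gs\le0$ throughout at least one of the $M$ intervals between consecutive zeros of $s$. Otherwise $g$ would change sign at least $M-1>Z_m$ times. Integrating gives $\|g-s\|^2\ge1/M$. Applying this to all multiples of $g$, we obtain
$$\langle g,s\rangle^2\le(1-1/M)\|g\|^2.$$

By (G3) and the spectral theorem, the conditional covariance operator of a $\mathcal G$-prior is a finite sum of operators $g\otimes g$ with such $g$. Hence
$$\mathbb E\langle F,s\rangle^2\le(1-1/M)\,\mathbb E\|F\|^2.$$
This inequality is preserved by $W_2$-limits, and the GP with covariance $s(x)s(y)$ violates it.

**Part 2:** Linear combinations of ReLU units are dense in $H$ (Leshno et al., 1993). Thus $f$ is a mean-square limit of its projections onto finite spans of units. Each projection is the output of a system on some $K_N$, with one unit per vertex. If $\mathrm{had}(\mathcal G)=\infty$, Lemma 1 proves universality. The converse follows from the lower bound proved next. ∎

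### A.3 Proof of the Lower Bound in Theorem 2

Write $x=(t,x')$ and $\Delta_hY(t)=Y(t+h)-2Y(t)+Y(t-h)$, where $0<h<1/4$. Let $\|\cdot\|_*$ denote the $L^2$ norm over both the probability space and the spatial variables present. Take any coupling of a $\mathcal G$-prior $F$ with $f\sim\mathcal{GP}(0,k_\nu)$, and put
$$\epsilon=\|F-f\|_*,\qquad\sigma(h)^2=\mathbb E(\Delta_hf(x))^2.$$
Fix a non-zero smooth function $0\le\chi\le1$ supported in $(1/4,3/4)$, and define
$$A_hY(x'):=h^{-2}\int\chi(t)\Delta_hY(t,x')\,dt=\int_0^1h^{-2}\Delta_h\chi(t)\,Y(t,x')\,dt.$$

**Bounding $\|A_hF\|_*$ from below:** The second expression gives $\|A_h(F-f)\|_*\le\|\chi''\|_\infty\epsilon$. As $h\to0$, $\|A_hf\|_*^2$ converges to the variance of $\int\chi''(t)f(t,x')\,dt$. This variance is positive because the spectral density is positive. Hence there are constants $h_0,\epsilon_0>0$ such that $\|A_hF\|_*\ge c$ whenever $h\le h_0$ and $\epsilon\le\epsilon_0$. Since $R_\nu$ is bounded, we may assume $\epsilon\le\epsilon_0$.

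**Bounding $\|A_hF\|_*$ from above:** Fix $\boldsymbol\theta$, $x'$ and $s\in[0,2h)$. Put $t_j=s+2jh$ and $Y_j(s)=\chi(t_j)\Delta_hF(t_j,x')$.

Along this line a ReLU unit has at most one kink. It contributes to $Y_j(s)$ only if that kink lies in $(t_j-h,t_j+h)$. These intervals are disjoint, so Lemma 3 applies. Since $h^2A_hF=\int_0^{2h}\sum_jY_j(s)\,ds$, the Cauchy–Schwarz inequality and integration over $\boldsymbol\theta$ and $x'$ give
$$h^4\|A_hF\|_*^2\le4mh\,\|\chi\Delta_hF\|_*^2\le4mh\,(\sigma(h)+4\epsilon)^2.$$

**Overall bound:** For all $h\le h_0$,
$$\sigma(h)+4\epsilon\ge c\,h^{3/2}m^{-1/2}.\tag{4}$$
For finite $\nu$, the spectral representation gives $\sigma(h)^2\le C\int\min(1,h^4r^4)(1+r^2)^{-\nu-1/2}dr$. For $\nu=\infty$, the same holds with a Gaussian density. We choose $h$ as follows.

| Smoothness | Bound on $\sigma(h)^2$ | Choice of $h$ |
|---|---|---|
| $3/2<\nu<2$ | $Ch^{2\nu}$ | $\delta m^{-1/(2\nu-3)}$ |
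| $\nu=2$ | $Ch^4\log(1/h)$ | $\delta/(m\log m)$ |
| $\nu>2$ | $Ch^4$ | $\delta/m$ |

In each case $m\sigma(h)^2/h^3\to0$ as $\delta\to0$, uniformly in $m\ge2$. For a sufficiently small fixed $\delta$, (4) therefore gives $\epsilon\ge c\,h^{3/2}m^{-1/2}\ge c\,R_\nu(m)$. ∎

### A.4 Proof of the Upper Bounds in Theorem 2

Write $\hat g(r)=\int g(t)e^{-irt}dt$, and put
$$l=\lfloor d/2\rfloor,\qquad\langle r\rangle=(1+r^2)^{1/2},\qquad\omega(r)=\frac{r^2}{1+r^2},\qquad\rho(r)=\frac{1+r^2}{1+4r^2}.$$

Let $\mathcal L_n$ be the set of compactly supported, continuous, piecewise linear real functions with at most $n$ knots. Each is a linear combination of $n$ ReLU units. Let $\mathcal S_n$ be the closed convex cone in $L^1(\mathbb R)$ generated by $\{|\hat g|^2:g\in\mathcal L_n\}$.

This cone is invariant under dilations. By the Hahn–Banach and Fubini theorems, it contains every integrable mixture of its members. Convolution shows that
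$$|\hat\mu|^2\,\mathcal S_n\subseteq\mathcal S_{nM}\quad\text{for every real measure }\mu\text{ supported on }M\text{ points}.\tag{5}$$

#### A.4.1 Intermediate Results

We reduce to one dimension by the turning bands method (Matheron, 1973). For an even, non-negative $P\in L^1(\mathbb R)$, define
$$k[P](x,y)=\int_{S^{2l}}\int_{\mathbb R}\cos\big(r\,\mathbf u\cdot(x-y)\big)P(r)\,dr\,d\mathbf u,$$
where $d\mathbf u$ is the uniform probability measure and $\mathbb R^d\subseteq\mathbb R^{2l+1}$. Polar coordinates in $\mathbb R^{2l+1}$ give
$$k_\nu=c\,k[\omega^lp_\nu],\qquad p_\nu(r)=\langle r\rangle^{-2\nu-1}\ \ (\nu<\infty),\qquad p_\infty(r)=\langle r\rangle^{2l}e^{-r^2/2}.\tag{6}$$

**Lemma 4.** *In the setting of Theorem 2, every $\tilde P\in\mathcal S_m$ satisfies*
$$\mathrm{err}(\mathcal G,k[P])\le\|P^{1/2}-\tilde P^{1/2}\|_{L^2}\le\|P-\tilde P\|_{L^1}^{1/2}.$$

*Proof.* Let $\xi_1,\xi_2$ be independent white noises on $S^{2l}\times\mathbb R$. The process
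$$\int P(r)^{1/2}\{\cos(r\mathbf u\cdot x)\,d\xi_1+\sin(r\mathbf u\cdot x)\,d\xi_2\}$$
has covariance $k[P]$. Using the same noises for $\tilde P$ bounds the $W_2$ distance between the two GPs by the displayed quantities. It therefore suffices to show that $\mathrm{err}(\mathcal G,k[\tilde P])=0$ when $\tilde P$ is a finite sum of functions $|\hat g|^2$ with $g\in\mathcal L_m$.

By Plancherel's theorem, $\sqrt{2\pi}\int g(\mathbf u\cdot x-t)\,d\xi_1(\mathbf u,t)$ has covariance $k[|\hat g|^2]$. The integrand is a continuous, compactly supported map from $(\mathbf u,t)$ to $H$. Approximating it by step functions gives finite sums of independent Gaussian multiples of $m$-unit networks. Use independent noises for the different $g$.

The approximants are outputs of systems on disjoint unions of copies of $K_m$. These graphs are minors of members of $\mathcal G$, so Lemma 1 completes the proof. ∎

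**Lemma 5 (Exponential knots).** *Let $T_0,\dots,T_j$ be independent standard exponential variables. Define a real measure $\mu_j$ on these points by*
$$\int v\,d\mu_j=\det[\,1,T_i,\dots,T_i^{j-1},v(T_i)\,]_{i=0}^j.$$
*Then $\mu_j$ annihilates polynomials of degree less than $j$, and $\mathbb E|\hat\mu_j|^2=c_j\omega^j$ for a constant $c_j>0$.*

*Proof.* The first claim is immediate. Take $v(t)=e^{-irt}$. By Andréief's identity, $\mathbb E|\hat\mu_j(r)|^2$ is $(j+1)!$ times the Gram determinant of $1,\dots,t^{j-1},v$ in $L^2((0,\infty),e^{-t}dt)$. This is a positive constant times the squared distance from $v$ to the polynomials of degree less than $j$.

The $n$th orthonormal Laguerre coefficient of $v$ is $(ir)^n/(1+ir)^{n+1}$, whose squared modulus is $\omega^n(1-\omega)$. Since $v$ has norm one, the squared distance is $1-\sum_{n<j}\omega^n(1-\omega)=\omega^j$. ∎

The next lemma applies Maurey's sampling argument (see Barron, 1993) to Pólya's representation of $e^{-|t|}$ as a mixture of triangles. It records the sampling noise exactly, so that the noise can later be counted as part of the target.

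**Lemma 6.** *Let $\psi\in L^1(\mathbb R)$ be real, let $n\ge2$, and let $\kappa\ge6\|\psi\|_{L^1}^2/(n-1)$. Then*
$$\langle r\rangle^{-4}\big(|\hat\psi|^2+\kappa\rho\big)\in\mathcal S_{3n}.$$

*Proof.* Let $\Lambda$ be standard exponential and put $v(t)=\frac12(\Lambda-|t|)_+$. Then $\hat v=(1-\cos\Lambda r)/r^2$. Using $\mathbb E\cos\Lambda r=\langle r\rangle^{-2}$, we find
$$\mathbb E\hat v=\langle r\rangle^{-2},\qquad\mathbb E|\hat v|^2=6\langle r\rangle^{-4}\rho.$$
In particular $\langle r\rangle^{-4}\rho\in\mathcal S_3$. So we may assume that $\beta:=\|\psi\|_{L^1}>0$ and that $\kappa$ takes its smallest allowed value.

Draw $T$ independently with density $|\psi|/\beta$. Let $g_1,\dots,g_n$ be independent copies of $\beta\operatorname{sign}(\psi(T))\,v(\cdot-T)$. Their sum lies in $\mathcal L_{3n}$, and
$$\mathbb E\Big|\sum_i\hat g_i\Big|^2=\langle r\rangle^{-4}\big\{n(n-1)|\hat\psi|^2+6n\beta^2\rho\big\}.$$
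Divide by $n(n-1)$. ∎

We also need a standard Fourier estimate.

**Lemma 7.** *Let $B\in C_c^1(\mathbb R)$ be real and even, with $|B|+\langle r\rangle|B'|\le A\langle r\rangle^{-\delta}$ for some $\delta>0$. Then $B=\hat\psi$ for a real function $\psi$ with $\|\psi\|_{L^1}\le C_\delta A$.*

*Proof.* Use a smooth dyadic partition of unity to write $B=\sum_{j\ge0}B_j$, with $B_j=\hat\psi_j$ supported where $\langle r\rangle$ is comparable to $2^j$. The Cauchy–Schwarz inequality with weight $1+4^jt^2$ and Plancherel's theorem give
$$\|\psi_j\|_{L^1}\le C\big(2^{-j/2}\|B_j\|_{L^2}+2^{j/2}\|B_j'\|_{L^2}\big)\le CA2^{-j\delta}.$$
Sum over $j$. ∎

#### A.4.2 The Case $\nu\le3/2$

The function in (2) is $g(t)=\int(t-s)_+\,d\mu_{l+2}(s)$. Since $\mu_{l+2}$ annihilates affine functions, $g$ has compact support and belongs to $\mathcal L_{l+3}$. Moreover $\hat g=-\hat\mu_{l+2}/r^2$, so Lemma 5 gives
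$$\mathbb E|\hat g|^2=c\,r^{-4}\omega^{l+2}=c\,\omega^lp_{3/2}.$$
Thus $\omega^lp_{3/2}\in\mathcal S_{l+3}$. For $0<\nu<3/2$, the beta integral gives
$$\omega^lp_\nu=\frac{r^{2l}}{(1+r^2)^{l+\nu+1/2}}=c\int_0^\infty\frac{r^{2l}}{(1+\tau+r^2)^{l+2}}\,\tau^{1/2-\nu}\,d\tau.$$
This is an integrable mixture of dilates of $\omega^lp_{3/2}$, so it also lies in $\mathcal S_{l+3}$. Lemma 4 and (6) prove part 1. ∎

#### A.4.3 The Case $\nu>3/2$

It suffices to find, for each sufficiently large power of two $n$, some $\tilde p\in\mathcal S_{3n}$ with
$$\|p_\nu^{1/2}-\tilde p^{1/2}\|_{L^2}\le CR_\nu(n).\tag{7}$$
Indeed, Lemma 5 and (5) then give $\omega^l\tilde p\in\mathcal S_{3n(l+1)}$. Since $\omega\le1$, the theorem follows from Lemma 4 and (6) on taking the largest such $n$ with $3n(l+1)\le m$. Bounded values of $m$ are covered by $F=0$.

Fix an even smooth function $0\le\zeta\le1$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Note that $0\le\rho\le1$ and $|\rho'|\le C/\langle r\rangle$.

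**Smoothness $3/2<\nu<2$:** Put $\alpha=2\nu-3$ and $q=\langle r\rangle^{-\alpha}$, so that $p_\nu=\langle r\rangle^{-4}q$. For $0<h\le1$, set $\kappa=h^\alpha/6$. Then $\kappa\le q/2$ on $|r|\le2/h$. Hence
$$B(r):=\zeta(hr)\,(q-\kappa\rho)^{1/2},$$
extended by zero, satisfies $|B|+\langle r\rangle|B'|\le C\langle r\rangle^{-\alpha/2}$ uniformly in $h$. Lemma 7 gives $B=\hat\psi$ with $\|\psi\|_{L^1}\le\beta$, where $\beta$ does not depend on $h$.

Now choose $h^\alpha=36\beta^2/(n-1)$. By Lemma 6, $\tilde p:=\langle r\rangle^{-4}(B^2+\kappa\rho)$ lies in $\mathcal S_{3n}$. It equals $p_\nu$ on $|r|\le1/h$, and
$$\|p_\nu-\tilde p\|_{L^1}\le\int_{|r|>1/h}r^{-4}(q+\kappa)\,dr\le Ch^{2\nu}\le Cn^{-2\nu/(2\nu-3)}.$$
This proves (7).

**Smoothness $\nu=2$:** To gain the logarithm, we spread each sampled triangle over a short lattice and average over dyadic lattice lengths. Put $n=2^J$ and $q=\langle r\rangle^{-1}$. Let $0<h\le1/n$ be arbitrary for the moment. For $0\le j<J$, put
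$$y_j=2^jh,\qquad D_j(r)=\frac{\sin(y_jr/2)}{2^j\sin(hr/2)}=\frac{\operatorname{sinc}(y_jr/2)}{\operatorname{sinc}(hr/2)},$$
where $\operatorname{sinc}z=\sin z/z$. The function $D_j$ is the Fourier transform of a uniform probability measure on $2^j$ points. On $|r|\le2/h$,
$$|D_j|\le\frac C{1+y_j|r|},\qquad|D_j'|\le\frac{Cy_j}{1+y_j|r|},\qquad D_j\ge\sin1\ \text{ if }y_j|r|\le2.$$

Define
$$U=\frac1J\sum_{j<J}D_j^2,\qquad V=\eta\sum_{j<J}y_jD_j^2,\qquad\lambda(r)=\log(2+|r|).$$
Sum the bounds above over the dyadic numbers $y_j\le1$. For a sufficiently small absolute constant $\eta>0$, this gives on $|r|\le2/h$
$$V\le q/2,\qquad|V'|\le C\lambda\langle r\rangle^{-2},\qquad|U'|\le C\langle r\rangle^{-1}.$$
On the same interval, the condition $y_j|r|\le2$ holds for $j=0$ and fails for at most $C\lambda(r)$ indices. It therefore holds for a proportion at least $1/(1+C\lambda)$ of the indices, and so $U\ge c/\lambda$. It follows that
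$$B(r):=\zeta(hr)\Big(\frac{q-\rho V}U\Big)^{1/2}$$
satisfies $|B|+\langle r\rangle|B'|\le C\lambda^{3/2}\langle r\rangle^{-1/2}$. By Lemma 7, $B=\hat\psi$ with $\|\psi\|_{L^1}\le\beta$, where $\beta$ depends on neither $h$ nor $J$.

Now choose $h=12\beta^2/(\eta nJ)$, which is at most $1/n$ for large $J$. With $n_j=n/2^j\ge2$, we have
$$\kappa_j:=\eta Jy_j=12\beta^2/n_j\ge6\beta^2/(n_j-1).$$
Lemma 6 with $n_j$ samples, followed by (5), gives
$$\tilde p:=\frac1J\sum_{j<J}D_j^2\,\langle r\rangle^{-4}(B^2+\kappa_j\rho)=\langle r\rangle^{-4}(UB^2+\rho V)\in\mathcal S_{3n}.$$
Again $\tilde p=p_2$ on $|r|\le1/h$. Each $D_j^2$ has period $2\pi/h$ and mean $2^{-j}$, so $V$ has mean $\eta hJ$. Summing over periods,
$$\|p_2-\tilde p\|_{L^1}\le\int_{|r|>1/h}r^{-4}(q+V)\,dr\le Ch^4J\le Cn^{-4}J^{-3}.$$
This proves (7).

**Smoothness $2<\nu\le\infty$:** Here $p_\nu=|\hat v|^2$, where $v(t)=c\,t_+^{\nu-1/2}e^{-t}$ for finite $\nu$, and $v(t)=c\,(1+\partial_t)^le^{-t^2}$ for $\nu=\infty$. In both cases $v$ has a square-integrable weak second derivative, with
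$$\int|v''(t)|^2e^{|t|}\,dt<\infty,\qquad v(t)^2\le Ce^{-|t|}.$$

Put $t_i=4\log\{n/(n-i)\}$ for $0\le i<n$, so that $t_{i+1}-t_i\le8e^{t_i/4}/n$. Let $g$ interpolate $v$ linearly at the points $\pm t_i$, fall linearly to zero at $\pm(t_{n-1}+1)$, and vanish beyond. Then $g\in\mathcal L_{2n+1}$.

On an interpolation interval $I$, the squared $L^2$ error is at most $C|I|^4\int_I|v''|^2$. These terms sum to at most $Cn^{-4}$. The region $|t|>t_{n-1}=4\log n$ also contributes at most $Cn^{-4}$. By Plancherel's theorem, $\tilde p=|\hat g|^2$ satisfies (7). This completes the proof of Theorem 2. ∎
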